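# A Short Convergence Proof for Tikhonov Regularization with Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorems of Burger and Neubauer on recovering a function in a Sobolev space from noisy $L^2$-data by networks with one hidden layer. We average the Tikhonov functional over a random network whose mean is the unknown function, and then apply the Cauchy–Schwarz inequality. The resulting estimate yields all their convergence and rate theorems for *output smoothing*, for *weight decay*, and for the combined method. No approximation theorem is quoted, the convergence proofs need no compactness argument, and one hypothesis turns out to be superfluous.

As an application, we obtain a better exponent for *perceptrons* with piecewise polynomial activation.

**Key Words:** Tikhonov regularization, neural networks, convergence rates, stratified sampling.

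**AMS Subject Classifications:** 65J20, 41A30, 68T07.

## 1. Introduction

We want to recover $f\in H^m(\Omega)$, where $\Omega\subset\mathbb R^d$ is open and $m\in\mathbb N$, from data $f^\delta\in L^2(\Omega)$ with

$$\|f-f^\delta\|_0\le\delta. \tag{1.1}$$

Here $\|\cdot\|_s$ and $\langle\cdot,\cdot\rangle_s$ refer to $H^s(\Omega)$. The approximations are networks

$$g_\theta=\sum_{i=1}^n c_i\phi_{t_i},\qquad \theta=(c_i,t_i)_{i=1}^n\in(\mathbb R\times P)^n,$$

built from an activation function $\phi_t=\phi(\cdot\,;t)$, $t\in P\subset\mathbb R^p$. Given $f_*\in H^m(\Omega)$ and $\alpha,\beta\ge0$, they are trained by minimizing

$$\Phi(\theta):=J(g_\theta)+\beta W(\theta),\qquad J(g):=\|g-f^\delta\|_0^2+\alpha\|g-f_*\|_m^2,\qquad W(\theta):=n\sum_{i=1}^n c_i^2 .$$

The case $\beta=0$ is *output smoothing*, and the case $\alpha=0$ is *weight decay*. For $\mu\ge0$ we call $\theta$ a *$\mu$-minimizer* if $\Phi(\theta)\le\inf\Phi+\mu$.

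The main result of Burger and Neubauer [3] is that both methods and their combination converge, with rates. It is stated in five parts, their Theorems 2.2, 2.3, 3.1, 4.1 and 4.2. Their proof starts from two approximation theorems taken from [11] and [2]. Strong convergence is then obtained by the weak compactness argument of [4, Theorem 10.3]. The rates under source conditions need a separate argument, which interpolates fractional operator powers and solves a nonlinear inequality in two error norms. Later work such as [8, 9] treats other penalties, and we know of no shorter proof of these five theorems.

We replace all these steps by one estimate, Theorem 1.1. The minimizer is compared with a random network whose mean is exactly $f$, so that the term linear in the approximation error vanishes on average. The one remaining linear term is bounded by the Cauchy–Schwarz inequality in the norm given by the quadratic part of $J$.

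The tools themselves are known. Random approximants go back to Maurey (cf. [12, 1]). Their stratified form is due to Makovoz [10] (cf. also [2, 7, 13]), and averaging a quadratic loss over such samples is a familiar device in statistics. The norm just mentioned is classical in the study of discretized Tikhonov regularization (cf. e.g. [5]). The function $r$ below is, up to normalization, the defect of the noise-free Tikhonov functional studied in [6]. Our contribution is to combine these tools into one short proof.

Sections 2, 3 and 4 deduce the five theorems, numbered as in [3]. Section 5 treats perceptrons.

The standing assumptions are those of [3]:

**(A1)** $P$ is compact.

**(A2)** The map $t\mapsto\phi_t$ is continuous from $P$ to $H^m(\Omega)$.

**(A3)** $f=\int_P h(t)\phi_t\,dt$ for some $h\in L^1(P)$.

Put $B:=\max_t\|\phi_t\|_m$ and $M:=\|h\|_{L^1(P)}$. Each theorem in [3] has a second, sharper version, which requires $h\in L^2(P)$ and, for some $\rho\in(0,1]$,

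**(A2')** $\|\phi_t-\phi_{t'}\|_m\le L|t-t'|^\rho$ for all $t\ne t'$ in $P$.

We never need $h\in L^2(P)$. We also allow $\rho=0$, in which case (A2') holds automatically with $L=2B$. Both versions are therefore covered at once by writing

$$\varepsilon_n:=n^{-\frac12-\frac\rho p}.$$

In statements about rates, $\delta$ stays bounded. For the intermediate norms $0<s<m$, and only for these, we use as in [3] the standard inequality

$$\|u\|_s\le C\|u\|_0^{1-\frac sm}\|u\|_m^{\frac sm},\qquad u\in H^m(\Omega), \tag{1.2}$$

which holds, e.g., on every bounded Lipschitz domain.

Finally, let $E:H^m(\Omega)\to L^2(\Omega)$ be the embedding and $T:=E^*E$. Since $\langle Tu,u\rangle_m=\|u\|_0^2$, the operator $T$ is positive and injective. Hence the spectral measure $\pi_u$ of any $u\in H^m(\Omega)$ with respect to $T$ is carried by $(0,\infty)$, and its total mass is $\|u\|_m^2$. We set

$$v:=f-f_*,\qquad r(\alpha):=\int_{(0,\infty)}\frac{\alpha}{\lambda+\alpha}\,d\pi_v(\lambda).$$

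**Theorem 1.1.** *Let $n\in\mathbb N$ and $\alpha,\beta,\mu\ge0$. For every $\mu$-minimizer $\theta$, the error $e:=g_\theta-f$ satisfies*

$$\|e\|_0^2+\alpha\|e\|_m^2+\beta W(\theta)\le C\big(\delta^2+(1+\alpha)\varepsilon_n^2+\alpha r(\alpha)+\beta+\mu\big), \tag{1.3}$$

*where $C$ depends only on $P$, $B$, $L$, $\rho$ and $M$.*

**Proof.** *Step 1: a random network.* We construct random parameters $\Theta$ such that

$$\mathbb E\,g_\Theta=f,\qquad W(\Theta)\le4M^2,\qquad \mathbb E\|g_\Theta-f\|_m^2\le C\varepsilon_n^2. \tag{1.4}$$

Unused units get weight zero. If $M=0$, we use no unit. If $M>0$ and $n\le3$, the single unit $M\operatorname{sign}(h(t))\,\phi_t$, with $t$ drawn from the density $|h|/M$, satisfies (1.4).

Let $n\ge4$. Divide a fixed cube containing $P$ into $\lfloor(n/4)^{1/p}\rfloor^p$ congruent cubes. Their diameter is at most $Kn^{-1/p}$, with $K$ depending only on $P$. Intersect them with $\{h>0\}$ and with $\{h<0\}$, and discard null sets. This leaves at most $n/2$ cells $Q$, and the numbers $h_Q:=\int_Qh\,dt\neq0$ satisfy $\sum_Q|h_Q|=M$. To the cell $Q$ assign

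$$n_Q:=\Big\lceil\frac{n|h_Q|}{2M}\Big\rceil$$

units, each with weight $c_i=h_Q/n_Q$ and with $t_i$ drawn from the probability density $h/h_Q$ on $Q$. All draws are independent.

We have used $\sum_Qn_Q\le n/2+n/2=n$ units. Their mean output is $\sum_Q\int_Qh(t)\phi_t\,dt=f$, and $|c_i|\le2M/n$ gives $W(\Theta)\le4M^2$. Since $\mathbb E\phi_{t_i}$ is an average of $\phi_t$ over the cell containing $t_i$, independence and (A2') give

$$\mathbb E\|g_\Theta-f\|_m^2=\sum_ic_i^2\,\mathbb E\|\phi_{t_i}-\mathbb E\phi_{t_i}\|_m^2\le\frac{4M^2}{n}L^2\big(Kn^{-1/p}\big)^{2\rho}.$$

This proves (1.4).

*Step 2: averaging.* For $u\in H^m(\Omega)$ we have $J(f+u)=J(f)+2\ell(u)+N(u)$, where

$$\ell(u):=\langle f-f^\delta,u\rangle_0+\alpha\langle v,u\rangle_m,\qquad N(u):=\|u\|_0^2+\alpha\|u\|_m^2=\|(T+\alpha)^{1/2}u\|_m^2 .$$

Take expectations in $\Phi(\theta)\le\Phi(\Theta)+\mu$. The terms $J(f)$ cancel and $\mathbb E\,\ell(g_\Theta-f)=0$, so

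$$N(e)+\beta W(\theta)\le2|\ell(e)|+\mathbb E\,N(g_\Theta-f)+4M^2\beta+\mu. \tag{1.5}$$

By (1.4), the expectation on the right is at most $C(1+\alpha)\varepsilon_n^2$.

*Step 3: Cauchy–Schwarz.* For $\alpha>0$,

$$\alpha|\langle v,e\rangle_m|\le\alpha\|(T+\alpha)^{-1/2}v\|_m\,\|(T+\alpha)^{1/2}e\|_m=\sqrt{\alpha r(\alpha)N(e)},$$

and for $\alpha=0$ this term of $\ell$ is absent. With (1.1) we get

$$2|\ell(e)|\le2\big(\delta+\sqrt{\alpha r(\alpha)}\big)\sqrt{N(e)}\le\tfrac12N(e)+4\delta^2+4\alpha r(\alpha).$$

Inserting this into (1.5) proves (1.3). ∎

The approximation result [3, Theorem 1.1] is contained in (1.4), since some realization has squared error at most the mean.

## 2. Regularization by output smoothing

Let $\alpha>0$ and $\beta=0$. The infimum of $\Phi$ need not be attained, but $\mu$-minimizers exist for every $\mu>0$. We write $f_{n,\alpha}^{\delta,\mu}$ for the network of any one of them. We first record stability, in a form that serves all three methods. It is not used in the convergence proofs.

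**Proposition 2.1.** *Fix $n$ and any $\alpha,\beta,\mu\ge0$. Let $f^k\to f^\delta$ in $L^2(\Omega)$, and let $\theta_k$ be a $\mu$-minimizer for the data $f^k$. Then $\limsup_k\Phi(\theta_k)\le\inf\Phi+\mu$.*

**Proof.** Replacing $f^\delta$ by $f^k$ changes $\sqrt\Phi$ by at most $d_k:=\|f^k-f^\delta\|_0$ at every point. Hence

$$\sqrt{\Phi(\theta_k)}\le d_k+\big((\sqrt{\inf\Phi}+d_k)^2+\mu\big)^{1/2},$$

and $d_k\to0$. ∎

Convergence and rates differ only in the bound used for $r(\alpha)$.

**Theorem 2.2.** *Suppose that, as $n\to\infty$ and $\delta,\mu\to0$,*

$$\alpha\to0,\qquad\delta^2/\alpha\to0,\qquad\mu/\alpha\to0,\qquad n^{1+\frac{2\rho}p}\alpha\to\infty.$$

*Then $f_{n,\alpha}^{\delta,\mu}\to f$ in $H^m(\Omega)$.*

**Proof.** By dominated convergence, $r(\alpha)\to0$. So the right-hand side of (1.3), divided by $\alpha$, tends to zero. ∎

Rates are obtained under the source condition

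$$f-f_*=T^\nu w\qquad\text{for some }w\in H^m(\Omega),\quad0<\nu\le\tfrac12. \tag{2.1}$$

**Theorem 2.3.** *Assume (2.1), and let $\mu=\mathcal O(\varepsilon_n^2+\delta^2)$ and $\alpha\sim(\varepsilon_n+\delta)^{\frac2{1+2\nu}}$. Then*

$$\|f_{n,\alpha}^{\delta,\mu}-f\|_s=\mathcal O\Big((\varepsilon_n+\delta)^{1-\frac s{m(1+2\nu)}}\Big),\qquad0\le s\le m.$$

**Proof.** Since $d\pi_v=\lambda^{2\nu}d\pi_w$ and $\lambda^{2\nu}\alpha^{1-2\nu}\le\lambda+\alpha$, we have $r(\alpha)\le\alpha^{2\nu}\|w\|_m^2$. With $\eta:=\varepsilon_n+\delta$, the right-hand side of (1.3) is therefore $\mathcal O(\eta^2)$. Thus $\|e\|_0=\mathcal O(\eta)$ and $\|e\|_m=\mathcal O(\eta\alpha^{-1/2})=\mathcal O(\eta^{1-\frac1{1+2\nu}})$. The other values of $s$ follow from (1.2). ∎

## 3. Regularization by weight decay

Whenever $\beta>0$, the function $\Phi$ is continuous and has compact sublevel sets in $(\mathbb R\times P)^n$, so minimizers exist. They are also stable: by Proposition 2.1 with $\mu=0$, minimizers for data $f^k\to f^\delta$ stay in a compact set, and each of their cluster points minimizes $\Phi$.

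Let $f_{n,\beta}^\delta$ be the network of a minimizer for $\alpha=0$ and $\beta>0$. Once (1.3) is available, the argument for this case is essentially that of [3].

**Theorem 3.1.** *Suppose that, as $n\to\infty$ and $\delta\to0$,*

$$\beta\to0,\qquad\delta^2/\beta\le\gamma_1,\qquad n^{1+\frac{2\rho}p}\beta\ge\gamma_2$$

*with constants $\gamma_1,\gamma_2>0$. Then $f_{n,\beta}^\delta\rightharpoonup f$ in $H^m(\Omega)$. For the choice $\beta\sim\varepsilon_n^2+\delta^2$,*

$$\|f_{n,\beta}^\delta-f\|_s=\mathcal O\big((\varepsilon_n+\delta)^{1-\frac sm}\big),\qquad0\le s<m.$$

**Proof.** The right-hand side of (1.3) is $\mathcal O(\beta)$. Hence $\|e\|_0=\mathcal O(\sqrt\beta)$ and $W(\theta)=\mathcal O(1)$, and so

$$\|e\|_m\le\|f\|_m+B\sum_i|c_i|\le\|f\|_m+B\sqrt{W(\theta)}=\mathcal O(1).$$

The rates follow from (1.2). Moreover, $\langle e,Tu\rangle_m=\langle e,u\rangle_0\to0$ for every $u\in H^m(\Omega)$. The range of the injective self-adjoint operator $T$ is dense and $\|e\|_m$ is bounded, so $e\rightharpoonup0$. ∎

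## 4. Regularization by both penalties

Now let $\alpha,\beta>0$, and let $f_{n,\alpha,\beta}^\delta$ be the network of a minimizer. Existence and stability were shown at the start of Section 3.

**Theorem 4.1.** *Suppose that, as $n\to\infty$ and $\delta\to0$,*

$$\alpha\to0,\qquad\delta^2/\alpha\to0,\qquad\beta/\alpha\to0,\qquad n^{1+\frac{2\rho}p}\alpha\to\infty.$$

*Then $f_{n,\alpha,\beta}^\delta\to f$ in $H^m(\Omega)$.*

**Proof.** Divide (1.3), with $\mu=0$, by $\alpha$ and use $r(\alpha)\to0$. ∎

**Theorem 4.2.** *Assume (2.1), and let $\beta=\mathcal O(\varepsilon_n^2+\delta^2)$ and $\alpha\sim(\varepsilon_n+\delta)^{\frac2{1+2\nu}}$. Then*

$$\|f_{n,\alpha,\beta}^\delta-f\|_s=\mathcal O\Big((\varepsilon_n+\delta)^{1-\frac s{m(1+2\nu)}}\Big),\qquad0\le s\le m.$$

**Proof.** The right-hand side of (1.3) depends on $\beta$ and $\mu$ only through their sum, so the proof of Theorem 2.3 applies unchanged. ∎

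## 5. An application to perceptrons

For weight decay, Hölder continuity of $\phi_t$ is needed only in $L^2(\Omega)$, as observed in [3, Remark 3.2]. Estimate (1.5) extends this observation to the other two methods.

**Proposition 5.1.** *Replace (A2') by $\|\phi_t-\phi_{t'}\|_0\le L|t-t'|^\rho$. Then Theorems 2.2, 3.1 and 4.1 remain valid. If $2\rho\le p$, so do Theorems 2.3 and 4.2.*

**Proof.** The random network of Step 1 does not depend on the norm or on $\rho$. Compute its variance in $L^2(\Omega)$ with exponent $\rho$, and in $H^m(\Omega)$ with exponent $0$. This gives $\mathbb E\,N(g_\Theta-f)\le C(\varepsilon_n^2+\alpha/n)$, so (1.3) holds with $\alpha/n$ in place of $\alpha\varepsilon_n^2$.

The new term vanishes in Theorem 3.1 and is $o(\alpha)$ in Theorems 2.2 and 4.1. In Theorems 2.3 and 4.2 we have $\alpha=\mathcal O(\eta)$ because $\nu\le\frac12$, and $1/n\le\varepsilon_n\le\eta$ because $2\rho\le p$. Hence $\alpha/n=\mathcal O(\eta^2)$. ∎

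Let $\Omega$ be a bounded Lipschitz domain and $\phi(x;a,b)=\sigma(a^Tx+b)$, so that $p=d+1\ge2$. Suppose that $\sigma\in C^{m-1}(\mathbb R)$ is piecewise polynomial with finitely many pieces. Then $\sigma$ is locally Lipschitz, and the hypothesis of Proposition 5.1 holds with $\rho=1$.

To verify (A2), note that the derivatives $a^\kappa\sigma^{(|\kappa|)}(a^Tx+b)$, $1\le|\kappa|\le m$, are uniformly bounded. As $(a,b)\to(a_0,b_0)$, they converge to their values at $(a_0,b_0)$ outside finitely many hyperplanes if $a_0\neq0$, and uniformly to zero if $a_0=0$. Dominated convergence gives (A2).

Under (A1) and (A3), all five theorems therefore hold for these perceptrons with

$$\varepsilon_n=n^{-\frac12-\frac1{d+1}}.$$

For the piecewise polynomial sigmoids of this smoothness, [3, Lemma 5.1] leads to $n^{-\frac12-\frac1{2(d+1)}}$ for output smoothing and for the combined method.

## References

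[1] A. R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. Inf. Theory 39 (1993), 930–945.

[2] M. Burger and A. Neubauer, *Error bounds for approximation with neural networks*, J. Approx. Theory 112 (2001), 235–250.

[3] ——, *Analysis of Tikhonov regularization for function approximation by neural networks*, Neural Networks 16 (2003), 79–90.

[4] H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.

[5] C. W. Groetsch, *The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind*, Pitman, Boston, 1984.

[6] B. Hofmann, S. Kindermann, and P. Mathé, *Penalty-based smoothness conditions in convex variational regularization*, arXiv:1805.01320, 2018.

[7] J. M. Klusowski and A. R. Barron, *Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls*, IEEE Trans. Inf. Theory 64 (2018), 7649–7656.

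[8] Y. Li and S. Lu, *Function and derivative approximation by shallow neural networks*, arXiv:2407.05078, 2024.

[9] S. Lu and L. Zhang, *On generalized Barron spaces for shallow neural networks*, arXiv:2608.06843, 2026.

[10] Y. Makovoz, *Random approximants and neural networks*, J. Approx. Theory 85 (1996), 98–109.

[11] P. Niyogi and F. Girosi, *Generalization bounds for function approximation from scattered noisy data*, Adv. Comp. Math. 10 (1999), 51–80.

[12] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. No. 5, École Polytechnique, Palaiseau, 1981.

[13] J. W. Siegel and J. Xu, *Approximation rates for neural networks with general activation functions*, Neural Networks 128 (2020), 313–321.
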